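# Skill Floors and the Price of Foresight under AI Delegation

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner who delegates to an AI according to current performance can lose skill permanently, while a learner who refuses to delegate may pay for skill that is never needed. We determine how well this choice can be made without knowing how the AI will evolve. For a single task, we give one randomized rule whose expected cumulative loss over $T$ rounds is within a factor $O(\log\log T)$ of the best schedule in hindsight. The guarantee holds for every learning curve, every forgetting curve and every path of AI quality, none of which need be known in advance. The rule sets a floor on unassisted skill and is myopic above it. The factor $\log\log T$ is optimal. Under a power law of practice with exponent $\alpha\in(0,1)$, the optimal factor is $\Theta((\log\log T)^\alpha)$. If the AI only improves, a constant factor suffices for every learner. With arbitrarily many tasks and transfer between them, the optimal factor is $\Theta(\log T)$ for an improving AI and $\Theta(T)$ otherwise.

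## 1 Introduction

Handing a task to an AI can lower today's error, but it also removes today's practice. The resulting loss of skill was anticipated for earlier forms of automation [3] and has been measured for generative AI [5]. Huang and Vishnoi [12] explained it with a dynamical system in which delegation follows relative performance and skill follows use. Their system has a stable low-skill equilibrium, and the early gains from assistance turn into lasting losses.

That analysis leaves open what a learner should do instead. Abstinence is not a general answer: if human error is irreducible or falls slowly, practice can cost far more than it returns. Whether a skill is worth keeping depends on how the AI will improve and when it will fail, and neither is known. We therefore ask: *Can a learner who cannot predict the AI do nearly as well as one who can, and by what rule?*

**Related work.** The revised version [13] of [12] examines interventions that move the basin boundary. Other recent models study tipping and reversibility under prescribed adoption rules [14, 17]. Closest to our question are Caosun and Aral [9], who optimize AI use in a known linear-quadratic model, and Singh, Ghosh and Dai [18], who solve a two-period model with a known technology path. The optimal policy in [18] aims at a target skill, a precursor of our floors. We know of no earlier guarantee against the optimal schedule for an unknown AI path and general skill dynamics.

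Our methods come from online algorithms. We reduce delegation to a metrical task system [6] on a line. Existing general bounds either grow with the number of states [7] or require convex costs [4]. Here the states form a continuum and the costs can have arbitrarily many local minima. We use the entropic regularization of Buchbinder, Chen and Naor [8], and we adapt Meyerson's lower bound for the parking permit problem [15], which was recently sharpened in [10]. Doubling and rounding by a random threshold are standard. The new ingredients are the reduction to floors, a covering lemma valid for every cost landscape, a lossless conversion of fractional covers into floors, and the analysis that yields the exponent $\alpha$.

**Our contributions.** We determine the optimal worst-case competitive ratio in four regimes.

| | AI only improves | Arbitrary AI |
|---|---|---|
| One task | $\Theta(1)$ | $\Theta(\log\log T)$ |
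| Many tasks with transfer | $\Theta(\log T)$ | $\Theta(T)$ |

- *A universal rule.* One rule is $O(\log\log T)$-competitive for all single-task learners and all horizons (Theorem 3.1). The adaptive rule of [12] can have ratio $\Omega(T)$.
- *Optimality.* No rule does better, even if it knows the learner (Theorem 3.2).
- *Effect of the learning curve.* The exponent of the power law of practice is exactly the exponent of $\log\log T$ in the optimal ratio (Theorem 3.3).
- *Effect of AI progress.* Improvement alone, however fast or irregular, costs a constant factor on one task (Theorem 3.4). It costs a logarithmic factor on any number of tasks (Theorem 4.1).

## 2 Model

**Skill update.** A *learner* is a triple $(f,g,h)$ of locally Lipschitz functions on a skill interval $[\theta_d,\theta_{\max})$, where $\theta_{\max}\le\infty$. The learning rate satisfies $f>0$ and $\int d\theta/f=\infty$. The forgetting rate satisfies $g\ge0$ and $g(\theta_d)=0$. The unassisted loss $h$ is nonincreasing, with values in $(0,1]$. A *schedule* is a measurable delegation level $p(s)\in[0,1]$, under which
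$$\dot\theta=(1-p)f(\theta)-p\,g(\theta),\qquad \theta(0)=\theta_d. \tag{1}$$

**Performance loss.** Round $t$ is the time interval $[t-1,t)$. In that round, delegated work has loss $a_t(\theta)\in[0,1]$, a nonincreasing function of skill. The dependence on $\theta$ lets skilled users catch more AI errors. An *AI path* $(a_t)$ is *skill-independent* if every $a_t$ is constant, and *improving* if $a_{t+1}\le a_t$ for all $t$. The cumulative loss is
$$L_T=\sum_{t=1}^T\int_{t-1}^t\big[(1-p)h(\theta)+p\,a_t(\theta)\big]\,ds .$$
Let $\mathrm{OPT}_T$ be its infimum over all schedules.

**Delegation rules.** A *rule* learns $a_t$ at the start of round $t$ and then chooses that round's schedule, possibly at random. The path is fixed independently of this randomness. A rule is *$R$-competitive* at horizon $T$ on a class of paths if every path in the class satisfies
$$\mathbb E L_T\le R\,(\mathrm{OPT}_T+1).$$

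**Training cost and upkeep.** Define
$$C(\theta)=\int_{\theta_d}^{\theta}\frac hf,\qquad m=\frac{hg}{f+g},\qquad r_t=\min\{h,a_t\}.$$
The *training cost* $C(\theta)$ is the loss incurred in reaching $\theta$ by pure practice. The *upkeep* $m$ is the loss rate on the practice needed to hold skill constant. We use $y=C(\theta)$ as the skill coordinate and regard the other functions as functions of $y$ when convenient. Then $r_t$ is nonincreasing and $m$ is continuous, with $m(0)=0$ and $m\le1$.

**Comparison with adaptive delegation.** The learner in [12, Eq. (2)], with $\theta_d>0$, is
$$f=\theta(1-\theta)^2,\qquad g=\Delta\theta(1-\theta)(\theta-\theta_d),\qquad h=(1-\theta)^2.$$
It faces a constant AI loss $a=(1-\theta_a)^2$ and uses $\dot p=\kappa p(1-p)(h-a)$. Suppose that $\theta_d<\theta_a<1$ and $p(0)>f(\theta_a)/(f(\theta_a)+g(\theta_a))$. While $\theta<\theta_a$, delegation does not fall, so the skill drift at $\theta_a$ remains negative. Skill therefore never reaches $\theta_a$, and $L_T\ge aT$. Pure practice costs at most $\ln(1/\theta_d)$, so the ratio is $\Omega(T)$.

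For these particular curves, mastery has finite cost and abstinence is a good remedy. Our results also cover learners for which it is not.

## 3 Theoretical results

Our single-task rules have a common form. In round $t$ the rule announces a *floor* $z_t$ in the coordinate $y$. To *follow* the floor is to act as follows.

- If $y<z_t$, or if $h(z_t)\le a_t(z_t)$, practice: set $p=0$.
- Otherwise, delegate fully while $y>z_t$. On reaching $z_t$, hold skill there with $p=f/(f+g)$.

**Theorem 3.1 (A universal delegation rule).** *There are an absolute constant $c$ and a randomized rule such that, for every learner, every AI path and every $T\ge16$,*
$$\mathbb E L_T\le c\log\log T\cdot(\mathrm{OPT}_T+1).$$
*The rule is not told $T$. It consults $f,g,h,a_1,\dots,a_t$ only at skill levels it has already reached.*

The benchmark knows every future improvement and failure of the AI. It can train just before a failure and abandon a skill just before it becomes obsolete. The theorem says that this knowledge is worth at most a doubly logarithmic factor.

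Above the floor, the proof needs only a loss rate of at most $r_t(z_t)$. A learner who greedily takes the better current option meets this condition. An institution can therefore enforce the floor and leave the remaining decisions to a myopic learner.

**Theorem 3.2 (Optimality).** *There is an absolute constant $c'>0$ such that, for every sufficiently large $T$, some learner admits no rule that is $(c'\log\log T)$-competitive at horizon $T$. This holds even if the rule knows the learner and $T$, and each $a_t$ is identically $0$ or $1$.*

### 3.1 Effects of the learning curve and of AI progress

An unbounded ratio already arises for the classical power law of practice [16]. In the next theorem $\theta$ measures accumulated experience, which depreciates exponentially under delegation.

**Theorem 3.3 (Power law of practice).** *Fix $\alpha\in(0,1)$. On $[0,\infty)$, let $f=1$, $g(\theta)=\theta$ and $h(\theta)=(1+\theta)^{-\alpha}$. The optimal competitive ratio at horizon $T$ on skill-independent paths is $\Theta((\log\log T)^\alpha)$, with constants depending only on $\alpha$.*

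The hard paths consist of bursts of AI failures separated by heavy-tailed quiet periods. Such reversals of quality are necessary for an unbounded ratio.

**Theorem 3.4 (Improving AI).** *There is a deterministic rule, using the same information as in Theorem 3.1, that is $O(1)$-competitive on improving paths for every learner and every horizon. The constant is absolute.*

### 3.2 Overview of the proofs

For a floor sequence $z$ with $z_0=0$, put
$$U_T(z)=\sum_{t\le T}(z_t-z_{t-1})_+,\qquad S_T(z)=\sum_{t\le T}\big(m(z_t)+r_t(z_t)\big),\qquad F_T=U_T+S_T .$$

**Lemma 3.5 (Floors suffice).**

*(a) From any skill level and any starting time, following $z$ until the end of round $T$ costs at most $F_T(z)$.*

*(b) For every schedule with loss $L_T$, there is a sequence $z^*$ of levels that it visits with $U_T(z^*)\le L_T$ and $S_T(z^*)\le3L_T$.*

The lemma removes the constraint that learning takes time. A learner who is catching up does all the work unaided, so the AI's failures add nothing to the training cost.

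For a power of two $n\ge16$, let
$$D=2(3\log_2n+1)(\log_2n+1),\qquad \Lambda_n=\ln(1+D)=\Theta(\log\log n).$$

**Lemma 3.6 (Choosing floors online).** *Fix such an $n$ and a skill level $B\in(0,n]$. There is a randomized online choice of floors $z_t\in[0,B]$, using $m$ and $r_1,\dots,r_t$ only on $[0,B]$, such that for all $T\le n$ and all sequences $z^*$ in $[0,B]$,*
$$\mathbb E F_T(z)\le12\big(S_T(z^*)+\Lambda_nU_T(z^*)+1\big).$$

**To Theorems 3.1 and 3.4.** We build a family of skill intervals, each with a price and a rent, in which every level belongs to at most $D$ intervals. Every floor sequence can be covered by these intervals at constant overhead. Regularization finds a fractional cover online, and one random threshold converts it into floors. Doubling removes the need to know the learner or the horizon. For an improving AI, a falling floor replaces the covering step.

**To Theorems 3.2 and 3.3.** Failures arrive by a renewal process under which maintaining skill across a gap costs about as much as it is expected to save. In hindsight, skill can be maintained during unusually long bursts only. The upper bound for power laws uses the fact that $\Lambda_n$ multiplies only $U_T$ in Lemma 3.6.

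## 4 Model extensions and robustness

**Many tasks with transfer.** Let skill be a vector $\theta\in\mathbb R_+^d$ with $\theta(0)=0$. Each of finitely many tasks $i$ has its own delegation level $p_i$. Skill follows $\dot\theta=\Phi(\theta,p)$, where $\Phi$ is Lipschitz, the flow preserves $\mathbb R_+^d$, and $\Phi_k$ is nondecreasing in $\theta_l$ for $l\ne k$. No monotonicity in $p$ is assumed, so practicing one task may help or hinder other skills. The loss rate is
$$\sum_i\big[(1-p_i)h_i(\theta)+p_i\,a_{t,i}(\theta)\big].$$
The functions $h_i$ and $a_{t,i}$ are continuous, nonnegative and coordinatewise nonincreasing, and $\sum_ia_{t,i}\le1$. A path is improving if it improves on every task. Here rules know the learner.

**Theorem 4.1 (Many tasks).**

*(a) Every such learner has a deterministic rule that is $(1+\log_2T)$-competitive on improving paths at every horizon $T$.*

*(b) For every large $T$, some learner forces every randomized rule to have ratio $\Omega(\log T)$ on improving paths.*

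*(c) For every $T$, some learner forces ratio at least $T/6$ on arbitrary paths. Full delegation is always $T$-competitive.*

The bound in (a) does not depend on the number of tasks or skills.

**Experienced learners.** Suppose that a known single-task learner starts at level $y_0>0$. For a power of two $n\ge\max\{16,T+y_0\}$, there is a rule with
$$\mathbb E L_T\le(36+12\Lambda_n)(\mathrm{OPT}_T+y_0)+12. \tag{2}$$

**Misperceived AI.** Suppose that a rule is run on an admissible path whose losses are within a factor $b\ge1$ of the true ones. The loss of every schedule changes by a factor of at most $b$, so the ratio grows by a factor of at most $b^2$.

## 5 Omitted proofs from Section 3

### 5.1 Proof of Lemma 3.5: floors suffice

**Part (a).** While $y<z_t$, the loss rate is $h=\dot y$, which is the rate at which the deficit $(z_t-y)_+$ falls. If we start during round $t_0$, the initial deficit is at most $z_{t_0}\le U_{t_0}(z)$. Afterwards it rises only at the start of a round, by at most $(z_t-z_{t-1})_+$. Hence the total loss below the floor is at most $U_T(z)$.

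Now let $y\ge z_t$. If $h(z_t)\le a_t(z_t)$, the loss rate is $h(y)\le r_t(z_t)$. Otherwise it is $a_t(y)\le r_t(z_t)$ above the floor, and at most $m(z_t)+r_t(z_t)$ on it. These losses total at most $S_T(z)$.

**Part (b).** By (1), $\dot y=(1-p)h-p\,hg/f$. Since $y(T)\ge0=y(0)$, we have $\int p\,hg/f\le\int(1-p)h\le L_T$. Also $m\le\min\{h,hg/f\}\le(1-p)h+p\,hg/f$. Therefore
$$\int_0^T(\dot y)_+\,ds\le L_T,\qquad\int_0^Tm\,ds\le2L_T. \tag{3}$$
The loss rate in round $t$ is at least $r_t(y)$. Choose a moment of that round at which $m+r_t$ is at most its average over the round, and let $z_t^*$ be the skill at that moment. Both bounds follow from (3). ∎

### 5.2 Proof of Lemma 3.6: choosing floors online

**Step 1: spans.** The admissible *widths* are the powers of two in $[n^{-2},n]$. The admissible *rents* are the powers of two in $[n^{-1},1]$. For each width $\omega$, rent $\rho$ and integer $i\ge0$, let
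$$v=\max\{y\in[i\omega,(i+2)\omega]\cap[0,B]:m(y)\le\rho\}.$$
If $v$ exists and exceeds $i\omega$, create the *span* $I=(i\omega,v]$, with price $w_I=2\omega$ and rent $\rho_I=\rho$. There are finitely many spans, and every level lies in at most $D$ of them. Moreover,
$$|I|\le w_I,\qquad m(\max I)\le\rho_I. \tag{4}$$
Let $0=e_0<\dots<e_M=B$ be the endpoints of the spans. Call $(e_{k-1},e_k]$ *cell $k$*, and write $k\in I$ if span $I$ contains it.

**Step 2: covering a floor sequence.**

**Lemma 5.1 (Covering lemma).** *For $T\le n$ and $z^*$ in $[0,B]$, there are sets of spans $A_0=\emptyset,A_1,\dots,A_T$ such that $A_t$ covers $(0,z_t^*]$ and*
$$\sum_t\sum_{I\in A_t}\rho_I\le4\sum_tm(z^*_t)+2,\qquad\sum_t\sum_{I\in A_t\setminus A_{t-1}}w_I\le4U_T(z^*)+\frac2n.$$

*Proof.* Let $\bar m(y)$ be the least admissible rent that is at least $m(y)$, so $\bar m\le2m+1/n$. A *run above $b$* is a maximal interval of rounds in $\{1,\dots,T\}$ on which $z^*_t>b$.

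Starting with the runs above $0$, process a run $W$ above $b$ as follows. Let $\rho=\min_{t\in W}\bar m(z^*_t)$, and let $b'$ be the *largest* value $z^*_t$, $t\in W$, that attains this minimum. Create the *box* $(b,b']\times W$ with rent $\rho$. Then process the runs above $b'$ that lie in $W$. The boxes have three properties.

First, there are at most $T$ boxes. Each has a round with $z^*_t=b'$, which lies in the run of no descendant, and unrelated boxes have disjoint runs.

Second, the boxes whose runs contain $t$ form a chain that covers $(0,z^*_t]$. By the choice of $b'$, their rents strictly increase along the chain. These rents are powers of two bounded by $\bar m(z_t^*)$, so they sum to at most $4m(z^*_t)+2/n$.

Third, the heights $b'-b$ sum to at most $U_T(z^*)$. Just before $W$ the sequence is at most $b$, so during $W$ it crosses every level of $(b,b']$ upward. Boxes that share a level have disjoint runs, so these crossings are distinct. The integral over levels of the number of upward crossings is $U_T(z^*)$.

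For each box, take the least admissible width $\omega\ge b'-b$, the box's rent $\rho$, and $i=\lfloor b/\omega\rfloor$. Then $i\omega\le b<b'<(i+2)\omega$ and $m(b')\le\rho$. The corresponding span therefore contains $(b,b']$, and its price is at most $4(b'-b)+2n^{-2}$. Put this span in $A_t$ for every $t\in W$. The three properties give the bounds. ∎

**Step 3: a fractional cover.** This step follows the method of [8]. For $x=(x_I)\ge0$, let $q_k(x)=\sum_{I\ni k}x_I$ and
$$P_t(x)=\sum_{k=1}^M\pi_{t,k}\max\{0,1-q_1(x),\dots,1-q_k(x)\},\qquad\pi_{t,k}=r_t(e_{k-1})-r_t(e_k)\ge0.$$
Set $\delta=1/D$ and $x^0=0$. Let $x^t$ minimize over $x\ge0$ the strictly convex, coercive function
$$P_t(x)+\sum_I\rho_Ix_I+\sum_Iw_I\Big[(x_I+\delta)\ln\frac{x_I+\delta}{x_I^{t-1}+\delta}-x_I\Big].$$
By induction $x^t_I\le1$, because lowering a larger coordinate to $1$ leaves $P_t$ unchanged and decreases the other terms. Hence $\lambda^t_I:=\ln(1+Dx^t_I)$ lies in $[0,\Lambda_n]$. Write $q_k^t=q_k(x^t)$.

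A subgradient of a maximum of affine functions is a convex combination of the active gradients. The optimality conditions therefore provide weights $\nu^t_l=\sum_{k\ge l}\pi_{t,k}\sigma_{k,l}$, where $\sigma_{k,l}$ is the coefficient given to $1-q_l$ in the $k$th maximum. These weights are nonnegative and satisfy
$$P_t(x^t)=\sum_l\nu_l^t(1-q^t_l),\qquad\nu^t_l>0\Rightarrow q^t_l\le1,\qquad\sum_{l>k}\nu_l^t\le r_t(e_k)-r_t(B). \tag{5}$$
With $\nu^t(I)=\sum_{l\in I}\nu_l^t$, they also satisfy
$$\nu^t(I)\le\rho_I+w_I(\lambda^t_I-\lambda_I^{t-1}),\qquad\text{with equality if }x^t_I>0. \tag{6}$$
Let $V=\sum_{t\le T}\sum_l\nu^t_l$. We bound the fractional costs by $V$, and then bound $V$ by the cost of $z^*$.

*Purchases.* If $x_I^t>x_I^{t-1}$, then the inequality $1-1/u\le\ln u$ and (6) give
$$w_I(x^t_I-x^{t-1}_I)\le w_I(x^t_I+\delta)(\lambda^t_I-\lambda_I^{t-1})\le(x^t_I+\delta)\,\nu^t(I).$$
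The right sides sum over all $I$ to at most $\sum_l\nu^t_l(q^t_l+D\delta)\le2\sum_l\nu_l^t$. Thus
$$\sum_{t,I}w_I(x^t_I-x_I^{t-1})_+\le2V. \tag{7}$$

*Rents and penalties.* Multiply (6) by $x_I^t$, sum over $I$, and use (5):
$$\sum_I\rho_Ix^t_I+P_t(x^t)=\sum_l\nu^t_l-\sum_Iw_Ix^t_I(\lambda^t_I-\lambda^{t-1}_I).$$
Since $x_I^t=\delta(e^{\lambda^t_I}-1)$ is an increasing function of $\lambda_I^t$,
$$\sum_tx^t_I(\lambda^t_I-\lambda^{t-1}_I)\ge\int_0^{\lambda^T_I}\delta(e^u-1)\,du\ge0.$$
Consequently,
$$\sum_t\Big(\sum_I\rho_Ix^t_I+P_t(x^t)\Big)\le V. \tag{8}$$

*Comparison with $z^*$.* Take $A_t$ from Lemma 5.1. Spans are unions of cells, so $A_t$ covers $(0,e_k]$ for some $e_k\ge z^*_t$. By (5),
$$\sum_l\nu^t_l\le\sum_{I\in A_t}\nu^t(I)+r_t(z^*_t)-r_t(B).$$
Now apply (6). Over a maximal stretch of rounds with $I\in A_t$, the increments of $\lambda_I$ telescope to at most $\Lambda_n$. Lemma 5.1 gives
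$$V+\sum_tr_t(B)\le4S_T(z^*)+2+\Lambda_n\big(4U_T(z^*)+2/n\big). \tag{9}$$

**Step 4: rounding.** Draw $\xi$ uniformly from $(0,1]$, once. Call cell $k$ *open* in round $t$ if $q^t_k\ge\xi$, and *closed* otherwise. Obtain $z_t\in\{e_0,\dots,e_M\}$ from $z_{t-1}$ in two stages. First move down as long as the cell immediately below is closed. Then move up as long as the cell immediately above is open. At the end, the cell below is open and the cell above is closed, whenever these cells exist.

*Task loss.* If cells $1,\dots,k$ are all open, then $z_t\ge e_k$. Hence $\Pr[z_t<e_k]\le\max_{l\le k}(1-q_l^t)_+$. Since $r_t(z_t)=r_t(B)+\sum_k\pi_{t,k}\mathbf 1[z_t<e_k]$, we obtain
$$\mathbb E\,r_t(z_t)\le r_t(B)+P_t(x^t).$$

*Upkeep.* Put $q^t_{M+1}=0$. For $k\ge1$, the event $z_t=e_k$ requires $q^t_{k+1}<\xi\le q^t_k$. Its probability is at most the sum of $x^t_I$ over the spans ending at $e_k$. By (4) and $m(0)=0$,
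$$\mathbb E\,m(z_t)\le\sum_I\rho_Ix^t_I.$$

*Training.* The floor crosses a cell upward only when it is open, and downward only when it is closed. Initially every cell is closed and lies above the floor. The number of upward crossings of cell $k$ is therefore at most the number of times it opens. This number has expectation $\sum_t(q_k^t-q_k^{t-1})_+$. Weighting by cell lengths and using (4),
$$\mathbb E\,U_T(z)\le\sum_{t,I}w_I(x_I^t-x_I^{t-1})_+.$$

By (7) and (8), $\mathbb EF_T(z)\le3V+\sum_tr_t(B)$. The lemma follows from (9) and $\Lambda_n\le n$. ∎

### 5.3 Proofs of Theorems 3.1 and 3.4: universal rules

**Known learner and horizon.** Take $n\ge T$, and let $B\le T$ be the level reached by $T$ rounds of pure practice. No schedule exceeds $B$ by time $T$. Lemmas 3.5 and 3.6 give
$$\mathbb E L_T\le(36+12\Lambda_n)\,\mathrm{OPT}_T+12. \tag{10}$$

**Proof of Theorem 3.1.** Let $F_t^*=\inf_zF_t(z)$. This is nondecreasing in $t$, and $F_T^*\le4\,\mathrm{OPT}_T$ by Lemma 3.5(b). A sequence with $F_t(z)<B$ stays below $B$, so data on $[0,B]$ determine whether $F^*_t<B$.

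Define $n_j$ by $\log_2\log_2n_j=2^j$. The rule works in stages indexed by $(j,B)$, starting from $(1,1)$. If level $B$ has never been reached, the stage begins with pure practice until it is reached. This may last forever, but it costs at most $B$. Then, in the current round and each later round $t$, the rule does the following.

- If $F_t^*\ge B$, it doubles $B$ and starts a new stage.
- Otherwise, if $t>n_j$, it increases $j$ by one and starts a new stage.
- Otherwise, it follows the floor that Lemma 3.6 produces from rounds $1,\dots,t$, with parameters $n_j$ and $\min\{B,n_j\}$.

Only levels already reached are consulted.

Fix $(j,B)$, and let $t'\le\min\{T,n_j\}$ be the last index with $F^*_{t'}<B$, where $F_0^*=0$. This index is not random. The zero sequence costs at most $t'$, so some $z^*$ has both $F_{t'}(z^*)<B$ and $F_{t'}(z^*)\le n_j$. Such a sequence lies in $[0,\min\{B,n_j\}]$. By Lemmas 3.5(a) and 3.6, the expected loss in stage $(j,B)$ before time $T$ is at most
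$$B+12(\Lambda_{n_j}B+1)=O(2^jB).$$
Every stage entered before time $T$ has $B\le\max\{1,2F_T^*\}$ and $2^j\le2\log_2\log_2T$. Summing over all such pairs gives a product of two geometric series, with total $O(\log\log T\cdot(\mathrm{OPT}_T+1))$. ∎

**Proof of Theorem 3.4.** Use the same stages without $j$, and replace the floors by
$$z_t=\max\{y\le B:m(y)\le v_t+2^{-t}\},\qquad v_t=\inf_{[0,B]}(m+r_t).$$
On an improving path $v_t$ is nonincreasing, and hence so is $z_t$ for $t\ge1$. Thus $U_t(z)\le B$.

Some $y\le B$ has $m(y)+r_t(y)\le v_t+2^{-t}$. It satisfies $y\le z_t$, so both $m(z_t)$ and $r_t(z_t)$ are at most $v_t+2^{-t}$. If $F^*_{t'}<B$, then $\sum_{t\le t'}v_t<B$, which gives $F_{t'}(z)\le3B+2$. Each stage costs at most $4B+2$, and summing over $B$ completes the proof. ∎

### 5.4 Proofs of Theorems 3.2 and 3.3: optimality and power laws

**Lemma 5.2 (Bursty failures).** *Let $f=1$ and $g(\theta)=\theta$ on $[0,\infty)$. Suppose that $A\ge1$ and $\beta\in(0,1)$ satisfy*
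$$h(3)\ge1/A,\qquad\theta^\beta/A\le C(\theta)\le A\theta^\beta\quad\text{for }\theta\ge1.$$
*Put $K=\lfloor\frac\beta3\log_2T\rfloor$, $j_0=\lfloor\frac12\log_2K\rfloor$ and $\gamma=2/(1-2^{1-1/\beta})$. If $K$ exceeds an absolute constant, then every rule has ratio at least $j_0^{1-\beta}/(288A^3\gamma)$ on skill-independent paths with values in $\{0,1\}$.*

*Proof.* Throughout, $h$ and $m$ are written as functions of $\theta$. The distribution is a renewal form of the one in [15].

Let $G_i=\lceil2^{i/\beta}\rceil$. Draw independent *gap types* $I_1,I_2,\dots$ with $\Pr[I_k=i]=2^{-i}$ for $i\ge1$, so that $\Pr[I_k>i]=2^{-i}$. Failure $k$ occupies $[\tau_k,\tau_k+1)$, where $\tau_1=0$ and $\tau_{k+1}=\tau_k+G_{I_k}$. Let $N$ be the smaller of $2^K$ and the first $k$ with $I_k>K$. The AI has loss $1$ during failures $1,\dots,N$ and loss $0$ otherwise. These failures end by time $2^KG_K\le2T^{2/3}\le T$, and
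$$\mathbb EN=2^K\big(1-(1-2^{-K})^{2^K}\big)\ge2^{K-1}.$$

**Cost of a cluster.** Among these $N$ failures, link $k-1$ to $k$ if $\theta>1$ throughout $[\tau_{k-1},\tau_k]$. A *cluster* is a maximal linked sequence. Its *rank* is the largest type of a gap inside it, or $0$ for a singleton.

Consider the first failure $k$ of a cluster. If $\theta(\tau_k)\le2$, then $\theta\le3$ during that failure, which therefore costs at least $1/A$. Otherwise skill rose from $1$ to $2$ within $[\tau_{k-1},\tau_k]$, which also costs at least $1/A$. In each case the time intervals of different clusters do not overlap. There are thus at most $2AL_T$ clusters.

Next consider a cluster whose first and last failures start $d\ge1$ apart. The time between these starts lies in one excursion of $\theta$ above $1$, and different clusters use different excursions. Let $X$ be the maximum of $\theta$ on the excursion. There $m=h\theta/(1+\theta)\ge h(X)/2$. By concavity of $C$,
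$$C(d)\le C(X)+d\,h(X)\le1+\int(\dot y)_+\,ds+2\int m\,ds,$$
with both integrals over the excursion. By (3), the values $C(d)$ sum to at most $(2A+5)L_T$. A cluster of rank $i\ge1$ has $2^i\le d^\beta\le AC(d)$. Including singletons, we get
$$\sum_{\text{clusters}}2^{\text{rank}}\le2AL_T+A(2A+5)L_T\le9A^2L_T. \tag{11}$$

**Loss of any rule.** Call the first failure of a cluster a *record of type $0$*. Call a later failure a *record of type $i$* if the gap just before it has type $i$ and all earlier gaps in the cluster have smaller types. Whether failure $k$ is a record of type $i$ depends only on the rule's randomness and on $I_1,\dots,I_{k-1}$.

Assign each failure to the latest record at or before it. The failures assigned to a record of type $i$ all come before the next gap of type greater than $i$. Their conditional expected number is therefore at most $2^i$. The records of a cluster have distinct types, none exceeding its rank. By (11),
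$$\mathbb EN\le\mathbb E\sum_{\text{records}}2^{\text{type}}\le18A^2\,\mathbb EL_T,\qquad\text{so}\qquad\mathbb EL_T\ge\frac{2^K}{36A^2}. \tag{12}$$

**Loss in hindsight.** In the untruncated process, an *$i$-block* is a maximal sequence of failures whose internal gaps have types at most $i$. For $i\ge1$, it consists of $J$ independent $(i-1)$-blocks, where $J$ is independent of them and $\Pr[J=j]=2^{-j}$. By induction, its expected duration is at most
$$b_i:=\sum_{l=0}^i2^{i-l}G_l\le\gamma2^{i/\beta}.$$
Given $J=j$, its expected duration is at most $j(b_{i-1}+G_i)\le jb_i$.

Practicing for a time $d$ costs at most $C(d)$ from any state, and delegating outside failures is free. Consider covering the failures of an $i$-block by time intervals, at cost $C(d)$ for an interval of length $d$. Let $2^iu_i$ be the expected minimum cost. Then $u_0\le1$ and $\mathbb E\,\mathrm{OPT}_T\le2^Ku_K$.

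We may cover the sub-blocks separately, or cover the whole block by one interval. Jensen's inequality gives
$$2^iu_i\le\sum_{j\ge1}2^{-j}\min\big\{j\,2^{i-1}u_{i-1},\;A\gamma j^\beta2^i\big\}.$$
In particular $u_i\le u_{i-1}$. Put $u^*=4A\gamma j_0^{\beta-1}$. If $u_{i-1}\ge u^*$, then for $j=j_0$ the second option costs at most half as much as the first. In that case
$$u_i\le u_{i-1}\big(1-2^{-j_0}/4\big)\le u_{i-1}\big(1-1/(4\sqrt K)\big).$$
Hence $u_K\le\max\{u^*,e^{-\sqrt K/4}\}$. Since $u^*\ge1/j_0$, for large $K$ we obtain $\mathbb E\,\mathrm{OPT}_T+1\le2^{K+1}u^*$. Averaging the competitive inequality over the random path and using (12) yields $R\ge1/(72A^2u^*)$. ∎

**Proof of Theorem 3.2.** Let $\beta=1/\ln\ln T\le1/2$. Take $h=1$ on $[0,3]$ and $h(\theta)=\beta\theta^{\beta-1}$ on $[4,\infty)$, interpolating linearly between them. On $[1,4]$ we have $1\le C\le4$. For $\theta\ge4$, the difference $C(\theta)-\theta^\beta$ is a constant in $[1,3]$. Lemma 5.2 therefore applies with $A=4$ and $\gamma\le4$. Here $j_0=\Theta(\log\log T)$ and $j_0^{-\beta}\to1$, which proves the theorem. ∎

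**Proof of Theorem 3.3.** For the lower bound, set $\beta=1-\alpha$. Then $C(\theta)=((1+\theta)^\beta-1)/\beta$, and Lemma 5.2 applies with $A$ and $\gamma$ depending only on $\alpha$.

For the upper bound, apply Lemma 3.6 with $B=n$, the least power of two that is at least $\max\{T,16\}$. Write $\Lambda=\Lambda_n\ge1$. Given any schedule with loss $L$, let $z^*_t=C(\theta_t)$ be the sequence from Lemma 3.5(b). We compare the rule with the lower sequence $z'_t=C(\theta_t/\Lambda)$.

We have $h(\theta/\Lambda)\le\Lambda^\alpha h(\theta)$. The same inequality holds for $m=h\theta/(1+\theta)$, and it holds for $r_t$ because $a_t$ is constant. Hence $S_T(z')\le3\Lambda^\alpha L$. For $\theta<\theta'$,
$$C(\theta'/\Lambda)-C(\theta/\Lambda)=\frac1\Lambda\int_\theta^{\theta'}h(u/\Lambda)\,du\le\Lambda^{\alpha-1}\big(C(\theta')-C(\theta)\big).$$
Thus $U_T(z')\le\Lambda^{\alpha-1}L$. Lemmas 3.5(a) and 3.6 give $\mathbb EL_T\le48\Lambda^\alpha\,\mathrm{OPT}_T+12$. ∎

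## 6 Omitted details from Section 4

### 6.1 Proof of Theorem 4.1(a): replaying the past

Two solutions $\theta,\theta'$ driven by the same schedule remain coordinatewise ordered. This is Kamke's comparison principle (see [2]), and its proof is short. Wherever $\theta_k>\theta'_k$,
$$\Phi_k(\theta,p)-\Phi_k(\theta',p)\le\Phi_k(\theta\vee\theta',p)-\Phi_k(\theta',p)=O\big(\|(\theta-\theta')_+\|_1\big).$$
By Grönwall's inequality, $\|(\theta-\theta')_+\|_1$ stays zero if it starts at zero.

At the start of round $2^i$, the rule selects a schedule whose loss on rounds $1,\dots,2^i$, starting from skill $0$, is at most $\mathrm{OPT}_{2^i}+1$. It runs this schedule during rounds $2^i,\dots,2^{i+1}-1$.

At each moment of the replay, skill is at least what it would have been in the original run, and the AI is at least as good. The replay therefore costs at most $\mathrm{OPT}_{2^i}+1$, which is at most $\mathrm{OPT}_T+1$ when $2^i\le T$. At most $1+\log_2T$ replays begin by round $T$. ∎

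### 6.2 Proof of Theorem 4.1(b): a shrinking set of human tasks

The construction hides a random leaf of a tree, in the spirit of lower bounds for online set cover [1].

Let $K=\lfloor\log_8(T/2)\rfloor$ and $M=4^K$. For words $v,v'\in\{1,2,3,4\}^K$, let $\ell(v,v')$ be the length of their common prefix. Each word $v$ has a skill $\theta_v$ and two tasks. Its *drill* has human loss $1$ and AI loss $0$. Its *job* has human loss $(1-\theta_v)_+/M$. With $p_v$ the delegation level of drill $v$, set
$$\dot\theta_v=\sum_{v'}(1-p_{v'})\,M2^{1+\ell(v,v')}-\min\{\theta_v,1\}.$$

Choose $v^*$ uniformly. Consecutive periods $i=0,\dots,K$ have lengths $M2^i$, which sum to at most $T$. In period $i$, the AI has loss $1/M$ on the jobs with $\ell(v,v^*)\ge i$, and loss $0$ on the others. After period $K$ it is perfect. This path is improving, and through period $i$ it reveals only the first $i$ letters of $v^*$.

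**Loss in hindsight.** In round 1, do drill $v^*$ and delegate everything else, at cost at most $2$. If $\ell(v,v^*)=l$, then $\theta_v\ge1$ from time $1$ until time $M2^{l+1}-1$. This is no earlier than the end of period $l$. Each job can thus be done without loss until the AI becomes perfect on it, and $\mathrm{OPT}_T\le2$.

**Loss of any rule.** Let $Q_j$ be the total drill time in period $j$, which equals the loss on drills in that period. Let $W_i$ be the loss on job $v^*$ in period $i$. Its rate is at least $(1-\min\{\theta_{v^*},1\})/M$. Up to any time, the integral of $\min\{\theta_{v^*},1\}$ is at most the total inflow into $\theta_{v^*}$.

The drills of period $j$ depend only on the rule's randomness and the first $j$ letters of $v^*$. Given these, every $v$ satisfies $\mathbb E\,2^{\ell(v,v^*)}\le\sum_{k\ge0}2^{j+k}4^{-k}=2^{j+1}$. Hence
$$\mathbb EW_i\ge2^i-4\sum_{j\le i}2^j\,\mathbb EQ_j .$$
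Divide by $2^i$ and sum over $i$. Since $W_i\ge0$, this gives $\sum_i\mathbb EW_i+8\sum_j\mathbb EQ_j\ge K+1$. Therefore $\mathbb EL_T\ge(K+1)/8$, and the ratio is at least $(K+1)/24$. ∎

### 6.3 Proof of Theorem 4.1(c): arbitrary paths

Take $T$ groups of $T$ skills. Skill $v$ has a drill with human loss $1/T$ and a job with human loss $(1-\theta_v)_+$. It evolves by $\dot\theta_v=1-p_v$, where $p_v$ is the delegation level of its drill. In round $t$, the AI has loss $1$ on one independent, uniformly random job $v_t$ of group $t$, and loss $0$ on every other task.

Drilling $v_t$ during round $t-1$, for each $t\ge2$, shows that $\mathrm{OPT}_T\le2$.

Skill grows at rate at most $1$, so any rule loses at least $\frac12-\theta_{v_t}(t-1)$ on job $v_t$ in round $t$. By independence, $\mathbb E\,\theta_{v_t}(t-1)$ equals the expected loss on the drills of group $t$ before round $t$. Each group thus costs at least $1/2$ in expectation, and the ratio is at least $T/6$. Full delegation costs at most $T$ on every path. ∎

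### 6.4 Derivation of (2) for experienced learners

If $y(0)=y_0$, the proof of Lemma 3.5(b) gives $U_T(z^*)\le L_T+y_0$ and $S_T(z^*)\le3L_T+y_0$. Lemma 3.5(a) holds from any starting skill. The level reached by $T$ rounds of pure practice is at most $T+y_0\le n$. The derivation of (10) now yields (2). ∎

## 7 Conclusions, limitations, and future work

On a single task, most of the long-run loss identified in [12] is avoidable. A moving floor on unassisted skill comes within $O(\log\log T)$ of perfect foresight, and no form of rule has a better worst-case order. The floor does not preserve skill for its own sake: it lets skill lapse when the upkeep is no longer justified. With many tasks, a useful guarantee survives unpredictable AI progress. It does not survive failures that move arbitrarily between tasks, an extreme form of the jaggedness described in [11].

The results have several limitations. The guarantees are multiplicative, and we have not optimized the constants. Skill is deterministic and observed exactly. The AI path does not react to the learner's random choices. The many-task rule needs a model of the learner and an offline optimizer, which may be computationally expensive.

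Two questions remain open. One is whether $O(\log\log T)$ is attainable when skill is seen only through noisy tests. The other is which structures of transfer allow a polylogarithmic ratio against arbitrary AI paths.
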